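# Lipschitzian Stability of Mather's Linear Program over Closed Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the solution map of Mather's linear program for an autonomous Tonelli Lagrangian on a closed connected manifold of any dimension, with a $C^2$ potential as the parameter. We prove that this map is Lipschitz-like if and only if the Aubry set is a single hyperbolic equilibrium or periodic orbit. Moreover, any modulus of continuity of order $o(1/|\log t|)$ on a $C^2$ neighborhood, in particular any Hölder modulus, already forces Lipschitz continuity. This threshold is sharp. The proof combines the recent theorem on $C^2$ density of periodic minimizers with a new quadratic growth estimate whose constant does not depend on the period. We also compute the exact Lipschitzian bound of the projected solution map. For smooth Lagrangians and $C^k$ perturbations with $k\ge5$, the same criterion for the Lipschitz-like property is proved at every $C^k$ limit of potentials having a minimizing equilibrium or periodic orbit.

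**Keywords:** variational analysis, infinite-dimensional linear programming, Lipschitz-like property, Mather measures, Aubry sets, hyperbolicity

## 1 Introduction

Linear programs in spaces of measures are a standard relaxation of problems in the calculus of variations and optimal control. A model case goes back to Mather [14] and Mañé [13]; see also Evans and Gomes [8]. Let $M$ be a closed connected smooth manifold. Let $L\colon TM\to\mathbb R$ be a *Tonelli Lagrangian*, i.e., a $C^2$ function that is superlinear in $v$ and has $\partial_v^2L$ positive definite. Given a potential $V\in Z:=C^2(M)$, consider the program

$$\text{minimize }\int\big(L(x,v)+V(x)\big)\,d\mu\quad\text{subject to }\mu\in\Theta\tag{1.1}$$

over the set of *closed measures* on $TM$,

$$\Theta:=\Big\{\mu\ge0\ \Big|\ \int d\mu=1,\ \int|v|\,d\mu<\infty,\ \int df(x)v\,d\mu=0\ \text{ for all } f\in C^1(M)\Big\}.\tag{1.2}$$

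Denote its optimal value by $m(V)$ and its solution set by $S(V)$. Thus $S$ is the solution map of the parametric variational inequality $0\in L+V+N(\mu;\Theta)$, and its values consist of *Mather measures*.

For polyhedral constraints, robust Lipschitzian stability of such maps is well understood. Dontchev and Rockafellar [7] characterized the Lipschitz-like (Aubin) property in finite dimensions, and Henrion, Mordukhovich and Nam [11] treated reflexive spaces. Ban, Mordukhovich and Song [1] allowed generalized polyhedra, which are given by an operator equation and finitely many inequalities. They list Mather's variational principle among their motivations. However, the condition $\mu\ge0$ in (1.2) amounts to infinitely many inequalities. Furthermore, the spaces involved are not Asplund, so the coderivative criterion [15, Theorem 4.10] behind [1] is not available.

Our goal is to characterize the Lipschitz-like property for (1.1), with the Kantorovich distance on measures. We show that it holds at $\bar V\in Z$ *exactly when the Aubry set of $L+\bar V$ is one hyperbolic equilibrium or one hyperbolic periodic orbit*. In every other case, $S$ has no modulus of continuity of order $o(1/|\log t|)$ on any $C^2$ neighborhood of $\bar V$. Robust Hölder stability and robust Lipschitzian stability therefore coincide for this program.

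The sufficiency part is essentially known: it follows from the persistence of hyperbolic minimizing orbits, due to Contreras and Iturriaga [5]. Mañé's conjecture says that this situation is generic. In the $C^2$ topology it was proved for surfaces in [3, 4] and recently for all dimensions in [18]. Away from the periodic case, Sorrentino, Zhang and Zhu [16] obtained Hölder estimates for perturbations of a measure carried by a Diophantine torus, and they discussed the possibility of Lipschitz regularity. Our result shows that no Hölder estimate holds between all pairs of potentials in a $C^2$ neighborhood of such a system.

Our main contribution is the necessity part. The density theorem of [18] supplies one minimizing closed orbit for a potential near $\bar V$, but it says nothing about $\bar V$ itself. As the potential moves toward $\bar V$, this orbit could lose hyperbolicity, stop minimizing, or have its period tend to infinity. We exclude all three events by showing that a weak modulus of continuity forces quadratic growth of the cost, with a constant independent of the orbit. The idea of extracting uniform estimates at periodic orbits from a robustness assumption comes from the theory of $C^1$ structural stability; see Mañé [12]. The arguments here are variational.

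Section 2 recalls the needed facts of weak KAM theory. Section 3 establishes the uniform growth estimate, and Section 4 derives from it hyperbolicity and control of periods. Section 5 contains the main results: the characterization, its sharpness, Lipschitzian bounds, and a version for smoother perturbations under an approximation hypothesis.

## 2 Preliminaries from Variational Analysis and Weak KAM Theory

We embed $M$ in $\mathbb R^N$, use Euclidean distances on $M$ and on $TM\subset\mathbb R^{2N}$, and identify covectors with tangent vectors. The $C^k$ norm is denoted by $\|\cdot\|_k$. The letters $C,c$ stand for positive constants that may change from line to line. The Kantorovich distance is

$$W_1(\mu,\nu):=\sup\Big\{\int f\,d(\mu-\nu)\ \Big|\ f\colon TM\to\mathbb R\ \text{ is 1-Lipschitz}\Big\}.$$

Let $\omega\ge0$ be nondecreasing with $\omega(0+)=0$. We say that $S$ *has modulus $\omega$* around $(\bar V,\bar\mu)\in\operatorname{gph}S$ if there are neighborhoods $U$ of $\bar V$ and $O$ of $\bar\mu$ with the following property: for all $V,V'\in U$ and $\mu\in S(V)\cap O$ there is $\mu'\in S(V')$ such that

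$$W_1(\mu,\mu')\le\omega(\|V-V'\|_2).\tag{2.1}$$

The case $\omega(t)=\ell t$ is the *Lipschitz-like property*, and $\operatorname{lip}S(\bar V,\bar\mu)$ is the infimum of such $\ell$.

Clearly $|m(V)-m(V')|\le\|V-V'\|_0$. Put $L_V:=L+V-m(V)$ and $A_V(\sigma):=\int L_V(\sigma,\dot\sigma)\,dt$. A function $u\colon M\to\mathbb R$ is *$V$-dominated* if the *excess*

$$e_u(\sigma;a,b):=A_V(\sigma|_{[a,b]})-u(\sigma(b))+u(\sigma(a))$$

is nonnegative for every piecewise $C^1$ curve $\sigma$. The curve is *calibrated* by $u$ if its excess vanishes on all compact subintervals. The *Aubry set* $\mathcal A(V)\subset TM$ consists of the vectors $(\sigma(0),\dot\sigma(0))$ of those curves $\sigma\colon\mathbb R\to M$ that are calibrated by every $V$-dominated function. An *extremal* is a solution of the Euler–Lagrange equation. The following facts are classical; see [9, 10, 13, 14].

**Theorem 2.1 (basic facts of weak KAM theory).** *Let $V\in Z$.*

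(i) *There exist $V$-dominated functions. Calibrated curves are $C^2$ extremals on which the energy $E_V:=\partial_vL\cdot v-L_V$ vanishes. For $V$ in a bounded set, dominated functions are uniformly Lipschitz and the sets $\{E_V=0\}$ are uniformly bounded.*

(ii) *The set $\mathcal A(V)$ is nonempty, compact and invariant under the Euler–Lagrange flow, and it projects injectively to $M$. The set $S(V)$ consists of the invariant probability measures supported in $\mathcal A(V)$.*

By the Arzelà–Ascoli theorem, (i) gives the following *compactness property*. Suppose that $V_j\to V$ in $Z$ and that the curves $\sigma_j\colon\mathbb R\to M$ are calibrated by $V_j$-dominated functions. Then a subsequence converges in $C^1_{\rm loc}$ to a curve calibrated by a $V$-dominated function.

The normalized occupation measure of any closed curve belongs to $\Theta$. A *closed minimizer* of $V$ is a periodic or constant curve $\gamma$ with zero $A_V$-action over a period. It is calibrated by every $V$-dominated function, so its lift $\widetilde\Gamma\subset TM$ lies in $\mathcal A(V)$. We write

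- $\Gamma:=\gamma(\mathbb R)$ and $d_\Gamma:=\operatorname{dist}(\cdot,\Gamma)$;
- $\mu_\gamma\in S(V)$ for the occupation measure of $\gamma$;
- $T$ for the least period of $\gamma$, with $T:=1$ if $\gamma$ is constant.

Note that $L_V(x,0)\ge0$, with equality exactly when the constant curve $x$ is a closed minimizer. Since $E_V(x,0)=-L_V(x,0)$, a nonconstant closed minimizer never has zero velocity. By Theorem 2.1(ii), the set $\Gamma$ is therefore a point or an embedded $C^2$ circle.

**Theorem 2.2 (density of closed minimizers [18]).** *The potentials having a closed minimizer are dense in $Z$.*

The next lemma consists of Fathi's differentiability estimate [9] and an approximate form of Mather's graph theorem [14]. We include the proof because we need uniform constants.

**Lemma 2.3 (endpoint estimates).** *For every $R>0$ there is $C$ with the following property. Let $\|V\|_2,\|V'\|_2\le R$, let $u$ be $V$-dominated, let $(x_0,v_0)\in\mathcal A(V)$, and put $p_0:=\partial_vL(x_0,v_0)$. Then*

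$$|u(y)-u(x_0)-p_0\cdot(y-x_0)|\le C|y-x_0|^2\quad\text{for all }y\in M.\tag{2.2}$$

*Furthermore, every extremal $\sigma\colon[t-1,t]\to M$ of $L+V'$ with speed at most $R$ satisfies*

$$|\dot\sigma(t)-v_0|^2\le C\big(|\sigma(t)-x_0|^2+e_u(\sigma;t-1,t)+\|V-V'\|_1^2\big).\tag{2.3}$$

**Proof.** Let $\Pi$ be the nearest point retraction onto $M$, and put $x:=\sigma(t)$ and $p:=\partial_vL(x,\dot\sigma(t))$. For $y\in M$ near $x$, the curve $\sigma^y(s):=\Pi\big(\sigma(s)+(s-t+1)(y-x)\big)$ joins $\sigma(t-1)$ to $y$. Taylor's formula and the first variation formula for $L+V'$ give

$$A_V(\sigma^y)=A_V(\sigma)+p\cdot(y-x)+O\big(|y-x|^2+\|V-V'\|_1^2\big).\tag{2.4}$$

Put $\eta:=e_u(\sigma;t-1,t)+\|V-V'\|_1^2$. Domination yields

$$u(y)\le u(x)+p\cdot(y-x)+C\big(|y-x|^2+\eta\big),\tag{2.5}$$

and this extends to all $y\in M$ because $u$ is Lipschitz. For the orbit through $(x_0,v_0)$ and $V'=V$ we have $\eta=0$, which gives the upper bound in (2.2). Moving the initial point of the forward segment of this orbit gives the lower bound.

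Combining (2.5) with (2.2) at $y$ and at $x$, we get

$$(p_0-p)\cdot(y-x)\le C\big(|y-x|^2+|x-x_0|^2+\eta\big).$$

Let $q$ be the orthogonal projection of $p_0-p$ onto $T_xM$, and take $y=\Pi(x+cq)$ with $c$ small. This gives $|q|^2\le C(|x-x_0|^2+\eta)$. Since $|p_0-p-q|\le C|x-x_0|$ and the inverse Legendre transform is locally Lipschitz, (2.3) follows. $\triangle$

## 3 Uniform Quadratic Growth at Closed Minimizers

Stability will be used only through the following property of the optimal value.

**Definition 3.1 (logarithmic smoothness).** *A potential $V\in Z$ is* LOG-SMOOTH *if for every $\beta\in C^\infty(M)$ we have*

$$2m(V)-m(V+t\beta)-m(V-t\beta)=o\big(t/|\log t|\big)\quad\text{as }t\downarrow0.\tag{3.1}$$

No uniformity in $V$ or $\beta$ is required. Our aim in this section is the *quadratic growth condition*

$$\int L_V\,d\nu\ge\varepsilon\int d_\Gamma(x)^2\,d\nu\quad\text{for all }\nu\in\Theta,\tag{3.2}$$

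with $\varepsilon$ independent of the closed minimizer $\gamma$. A long orbit passes very close to itself, so we first need test potentials whose norms are insensitive to this.

**Lemma 3.2 (test potentials).** *There is $C_0\ge1$, depending only on $M$, with the following property. For every closed minimizer $\gamma$ there are $\varphi\in Z$ and $\psi_r\in Z$, $r>0$, such that*

$$d_\Gamma^2\le\varphi\le C_0d_\Gamma^2,\qquad 0\le\psi_r\le C_0r^2,\qquad\psi_r=\varphi\text{ near }\Gamma,\qquad\|\varphi\|_2,\|\psi_r\|_2\le C_0.$$

**Proof.** Let $\Delta$ be the regularized distance to $\Gamma$ in $\mathbb R^N$ from [17, Chapter VI, Theorem 2]. It is smooth off $\Gamma$ and comparable to $d_\Gamma$, and $|D^j\Delta|\le Cd_\Gamma^{1-j}$ for $j=1,2$, with constants independent of $\Gamma$. Take a smooth function $\chi\colon\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Then $\chi_r:=\chi(\Delta/r)$ is smooth, and $|D^j\chi_r|\le Cd_\Gamma^{-j}$ for $j\le2$.

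The nearest point projection onto $\Gamma$ is $C^1$ near $\Gamma$. Hence $d_\Gamma^2$ is $C^2$ there, and its Hessian on $\Gamma$ has norm at most $2$. Thus the bounds $|D^jg|\le Cd_\Gamma^{2-j}$, $j\le2$, hold for $g=d_\Gamma^2$ in a thin tube and for $g=\Delta^2$ off $\Gamma$, with $C$ independent of $\Gamma$.

Choose $r_0$ so small that $\chi_{r_0}$ is supported in this tube. Let $\varphi$ be a fixed large multiple of $\chi_{r_0}d_\Gamma^2+(1-\chi_{r_0})\Delta^2$, and put $\psi_r:=\chi_r\varphi$. The Leibniz rule gives the required bounds. $\triangle$

The mechanism of the next lemma is familiar from the separatrix of a pendulum. An excursion from $\Gamma$ once every $n$ units of time moves the occupation measure by order $1/n$, while its cost is exponentially small in $n$.

**Lemma 3.3 (absence of calibrated excursions).** *Let $\gamma$ be a closed minimizer of both $V$ and $V^*$. Assume that $V^*=V$ on $\Gamma$, that $V^*\ge V+\varepsilon d_\Gamma^2$ near $\Gamma$ for some $\varepsilon>0$, and that $V^*$ is log-smooth. Then every curve $\sigma\colon\mathbb R\to M$ calibrated by a $V^*$-dominated function $u^*$ lies in $\Gamma$.*

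**Proof.** Integration against $\mu_\gamma$ gives $m(V)=m(V^*)$. Put $h(t):=d_\Gamma(\sigma(t))$ and suppose, after a time shift, that $h(0)>0$. Choose $\delta\in(0,h(0))$ such that $V^*\ge V+\varepsilon d_\Gamma^2$ on $\{d_\Gamma\le\delta\}$. Take a smooth $\beta\ge0$ that vanishes on $\Gamma$ and is at least $1$ on $\{d_\Gamma\ge\delta/2\}$.

Testing with $\mu_\gamma$ gives $m(V^*+t\beta)\le m(V^*)$. Hence (3.1) yields $m(V^*-t\beta)\ge m(V^*)-o(t/|\log t|)$, which means that

$$\int\beta\,d\nu\le\frac1t\int L_{V^*}\,d\nu+o\Big(\frac1{|\log t|}\Big)\quad\text{uniformly in }\nu\in\Theta.\tag{3.3}$$

We shall construct, for all large $n$, measures $\nu_n\in\Theta$ with

$$\int L_{V^*}\,d\nu_n\le Ce^{-cn}\quad\text{and}\quad\int\beta\,d\nu_n\ge\frac cn.\tag{3.4}$$

These contradict (3.3) for $t=e^{-cn/2}$.

Let $u$ be $V$-dominated. Both $u$ and $u^*$ calibrate $\gamma$, so $w:=u^*-u$ is constant on $\Gamma$. We may assume that this constant is zero. Applying (2.2) to both functions then gives $|w|\le Cd_\Gamma^2$. If $h\le\delta$ on $[a,b]$, it follows that

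$$\varepsilon\int_a^bh^2\,dt\le A_{V^*}(\sigma|_{[a,b]})-A_V(\sigma|_{[a,b]})\le w(\sigma(b))-w(\sigma(a))\le C\big(h(a)^2+h(b)^2\big).$$

Call a time $t$ *quiet* if $h\le\delta$ on $[t-n,t+n]$. For such $t$, the function $I(\tau):=\int_{t-\tau}^{t+\tau}h^2$ satisfies $I\le CI'$ on $[0,n]$ and $I(n)\le C$. Thus $I(1)\le Ce^{-cn}$. Consequently,

$$\text{within distance 1 of each quiet time there is }t'\text{ with }h(t')\le Ce^{-cn}.\tag{3.5}$$

Call $t$ an *exit time* if $h(t)>\delta$. The speed of $\sigma$ is bounded, so $\beta(\sigma)\ge1$ on an interval of fixed length around each exit time. Every time that is not quiet lies within distance $n$ of an exit time.

Suppose first that one of the half-lines $t>0$, $t<0$ contains no quiet time. Restrict $\sigma$ to an interval of length $e^n$ in that half-line, and close it up by a geodesic traversed in unit time. By calibration, the resulting closed curve has bounded action. It contains at least $ce^n/n$ exit times at mutual distance at least $1$. Its occupation measure therefore satisfies (3.4).

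Otherwise, let $a<0<b$ be the quiet times nearest to $0$. Then $|a|,b>n$. Choose $a'$ and $b'$ near them by (3.5). Close up $\sigma|_{[a',b']}$ by a shortest unit speed geodesic to $\Gamma$, an arc of $\gamma$ of duration at most $T$, and a shortest unit speed geodesic back to $\sigma(a')$. The Lipschitz function $u^*$ calibrates both $\sigma$ and $\gamma$, so the total action is at most $Ce^{-cn}$. For large $n$, the duration lies between $1$ and $2(b-a)$.

Every point of $(a,b)$ is within distance $n$ of an exit time, and these exit times belong to $(a+n,b-n)$. Hence the closed curve contains at least $(b-a)/(2n+2)$ exit times at mutual distance at least $1$. This gives (3.4) again. $\triangle$

**Theorem 3.4 (uniform quadratic growth).** *Let $\gamma$ be a closed minimizer of $V$, and let every potential in the open ball of radius $\rho$ about $V$ in $Z$ be log-smooth. Then* (3.2) *holds with $\varepsilon=\rho/(4C_0)$.*

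**Proof.** Fix $r>0$ and consider the potentials

$$V_s:=V+2\varepsilon\psi_r-s\varepsilon\varphi,\qquad0\le s\le1.$$

They belong to the given ball and agree with $V$ on $\Gamma$. There is $\delta>0$ such that

$$V_s=V+(2-s)\varepsilon\varphi\ge V+\varepsilon d_\Gamma^2\quad\text{on }\{d_\Gamma\le\delta\}.\tag{3.6}$$

The function $s\mapsto m(V_s)$ is continuous and nonincreasing, and $m(V_0)=m(V)$. Let $s^*$ be the largest $s\in[0,1]$ with $m(V_s)=m(V)$. Then $\gamma$ is a closed minimizer of $V_{s^*}$.

Suppose that $s^*<1$. For $s>s^*$, let $\sigma_s$ be the projection of an orbit in $\mathcal A(V_s)$. If it stayed in $\{d_\Gamma\le\delta\}$, then (3.6) would give

$$A_{V_s}(\sigma_s|_{[0,\tau]})\ge A_V(\sigma_s|_{[0,\tau]})+\tau\big(m(V)-m(V_s)\big)\to\infty\quad\text{as }\tau\to\infty.$$

This is impossible for a calibrated curve. After a time shift we thus have $d_\Gamma(\sigma_s(0))>\delta$.

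As $s\downarrow s^*$, the compactness property produces a curve that is calibrated by a $V_{s^*}$-dominated function and does not lie in $\Gamma$. This contradicts Lemma 3.3. Hence $m(V+2\varepsilon\psi_r-\varepsilon\varphi)=m(V)$.

Finally, $\|\psi_r\|_0\to0$ as $r\downarrow0$. Therefore $m(V-\varepsilon\varphi)=m(V)$, which implies (3.2). $\triangle$

## 4 Hyperbolicity and Control of Periods

For a nonconstant closed minimizer, let $P$ be the return map to a local section $\Sigma$ of the flow in the energy level $\{E_V=0\}$. This level is regular along the orbit because $\dot\gamma\ne0$. For an equilibrium, let $P$ be the time-one map on a neighborhood $\Sigma$ in $TM$.

In both cases $P$ is $C^1$, since the Legendre transform conjugates the flow to that of a $C^1$ Hamiltonian vector field. Let $\Lambda$ be the derivative of $P$ at its fixed point. The minimizer is *hyperbolic* if $\Lambda$ has no eigenvalue of modulus one. Define

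$$\mathcal H:=\big\{V\in Z\ \big|\ \mathcal A(V)=\widetilde\Gamma\text{ for a hyperbolic closed minimizer }\gamma\big\}.$$

The following proposition is essentially known; compare [2, 5].

**Proposition 4.1 (persistence of closed minimizers).** *Let $\mathcal A(V)=\widetilde\Gamma$ for a closed minimizer $\gamma$.*

(i) *Every neighborhood of $\widetilde\Gamma$ contains $\mathcal A(V')$ for all $V'$ near $V$.*

(ii) *If $\gamma$ is hyperbolic, then some ball $U$ about $V$ lies in $\mathcal H$. With a suitable choice of initial points, the period $T_{V'}$ and the loop $y_{V'}:=\gamma_{V'}(T_{V'}\,\cdot)\in C^1(\mathbb R/\mathbb Z,M)$ of the closed minimizer are $C^1$ functions of $V'\in U$. They are Lipschitz on $U$ with respect to $\|\cdot\|_1$.*

**Proof.** (i) Let $V_j\to V$. Any limit of orbits in $\mathcal A(V_j)$ is the lift of a curve $\sigma$ calibrated by a $V$-dominated function $u$. The forward and backward time averages of this lift accumulate only in $S(V)=\{\mu_\gamma\}$. Hence $\sigma$ approaches $\Gamma$ along sequences of times tending to $+\infty$ and to $-\infty$.

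For any other $V$-dominated function $u'$, the difference $u-u'$ is nondecreasing along $\sigma$ and constant on $\Gamma$. It is therefore constant along $\sigma$. So $u'$ also calibrates $\sigma$, and the lift of $\sigma$ lies in $\mathcal A(V)$.

(ii) The Hamiltonian vector field is a $C^1$ function of the phase point and of $V'\in Z$. The implicit function theorem gives a $C^1$ continuation of $\gamma$, depending on $V'$ and, in the periodic case, on the energy. By the variational equation, its derivative in a direction $g\in Z$ is bounded by $C\|g\|_1$.

The continuation is hyperbolic. It is the only orbit, of that energy in the periodic case, that stays for all time in a fixed small neighborhood of $\widetilde\Gamma$. The orbits in $\mathcal A(V')$ have $(L+V')$-energy $-m(V')$, so (i) identifies $\mathcal A(V')$ with the corresponding continuation. The Lipschitz estimate follows because $m$ is Lipschitz for $\|\cdot\|_0$.

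Writing $S(V')=\{\mu_{V'}\}$, we have

$$\int g\,d\mu_{V'+g}\le m(V'+g)-m(V')\le\int g\,d\mu_{V'}.\tag{4.1}$$

Thus $m$ is $C^1$ on $U$, and hence so are $T_{V'}$ and $y_{V'}$. $\triangle$

Suppose now that a closed minimizer $\gamma$ of $V$ satisfies (3.2) with $\varepsilon\in(0,1]$. Then $m(V-\varepsilon\varphi/C_0)=m(V)$. A function $u$ dominated for this smaller potential is $V$-dominated, and its excess with respect to $V$ satisfies

$$e_u(\sigma;a,b)\ge\frac\varepsilon{C_0}\int_a^bd_\Gamma(\sigma)^2\,dt.\tag{4.2}$$

For a curve $\sigma$ in a tubular neighborhood of $\Gamma$, let $\gamma(\theta(t))$ be the point of $\Gamma$ nearest to $\sigma(t)$, and put

$$D(t):=\big|(\sigma,\dot\sigma)(t)-(\gamma,\dot\gamma)(\theta(t))\big|.$$

The excess is nonnegative and additive over intervals. If $\sigma$ is an extremal of $L+V'$ as in Lemma 2.3, then integrating (2.3) and using (4.2) gives

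$$\int_a^bD^2\,dt\le\frac C\varepsilon\,e_u(\sigma;a-1,b)+C(b-a)\|V-V'\|_1^2,\tag{4.3}$$

where $C$ depends only on $L$ and $R$.

The next result is a $C^2$ version of the hyperbolization principle of [5].

**Theorem 4.2 (quadratic growth implies hyperbolicity).** *If a closed minimizer of $V$ satisfies* (3.2) *with some $\varepsilon>0$, then $V\in\mathcal H$.*

**Proof.** We may assume that $\varepsilon\le1$. By (4.2), the curves calibrated by $u$ lie in $\Gamma$. Theorem 2.1(ii) then gives $\mathcal A(V)=\widetilde\Gamma$.

Take a $C^1$ curve $z_a$ in $\Sigma$ that passes through the fixed point at $a=0$ with derivative $\zeta$. Let $\sigma_a$ be the extremal starting at $z_a$ and $\tau_j(a)$ its $j$th return time. Denote the position and momentum of $P^jz_a$ by $(x_a^j,p_a^j)$. Either the energy is zero or the return times are constant, so the first variation formula reads

$$\frac d{da}A_V\big(\sigma_a|_{[0,\tau_n(a)]}\big)=p_a^n\cdot\partial_ax_a^n-p_a^0\cdot\partial_ax_a^0.$$

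Integrate this identity in $a$ and apply (2.2) at both endpoints. The terms that are linear in the displacements cancel, and we obtain

$$\limsup_{a\to0}a^{-2}e_u\big(\sigma_a;0,\tau_n(a)\big)\le C\big(|\zeta|^2+|\Lambda^n\zeta|^2\big)$$

with $C$ independent of $n$.

Since $\widetilde\Gamma$ is invariant and the flow is locally Lipschitz, on $[\tau_j(a),\tau_{j+1}(a)]$ we have

$$D(t)\ge c\operatorname{dist}(P^jz_a,\widetilde\Gamma)\ge c|a||\Lambda^j\zeta|-o(|a|).$$

Fix $j_0$ with $j_0T>1$. Then (4.3) with $V'=V$ yields

$$\sum_{j=j_0}^{n-1}|\Lambda^j\zeta|^2\le C\big(|\zeta|^2+|\Lambda^n\zeta|^2\big)\quad\text{for all }n>j_0.$$

An eigenvalue of modulus one would provide a real vector $\zeta$ with $c\le|\Lambda^j\zeta|\le C$ for all $j$. This contradicts the last inequality. $\triangle$

**Theorem 4.3 (estimates independent of the period).** *For every $R>0$ there is $C$ with the following property. Let $\|V\|_2<R$ and $\min_xL_V(x,0)>1/R$, and let a closed minimizer $\gamma$ of $V$ satisfy* (3.2) *with $\varepsilon\in(0,1]$. Then all $V'$ in some neighborhood of $V$ satisfy*

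$$|\log T_{V'}-\log T_V|+W_1(\mu_{V'},\mu_V)\le\frac C\varepsilon\|V'-V\|_1.\tag{4.4}$$

**Proof.** Theorem 4.2 and Proposition 4.1 apply. Write $\sigma:=\gamma_{V'}$, $T':=T_{V'}$ and $T:=T_V$, and let $\langle\cdot\rangle$ denote the mean over $[0,T']$. Since $E_V(x,0)<-1/R$ while $\gamma$ has zero energy, we have $c\le|\dot\gamma|\le C$ and $|\ddot\gamma|\le C$. These constants depend only on $L$ and $R$.

For $V'$ near $V$, the curve $\sigma$ runs once around an arbitrarily thin tube about $\Gamma$, and $1/2\le T'/T\le2$. Differentiating the identity $(\sigma-\gamma(\theta))\cdot\dot\gamma(\theta)=0$ gives

$$\dot\theta\,\big(|\dot\gamma(\theta)|^2-(\sigma-\gamma(\theta))\cdot\ddot\gamma(\theta)\big)=\dot\sigma\cdot\dot\gamma(\theta).$$

Hence $|\dot\theta-1|\le CD$. Since $\langle\dot\theta\rangle=T/T'$, we get

$$|T/T'-1|\le C\langle D\rangle.\tag{4.5}$$

Let $f$ be a 1-Lipschitz function on $TM$ that vanishes at a point of $\widetilde\Gamma$. Then

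$$\int f\,d(\mu_{V'}-\mu_V)=\Big\langle f(\sigma,\dot\sigma)-\frac{T'}T\,\dot\theta\,f\big(\gamma(\theta),\dot\gamma(\theta)\big)\Big\rangle,$$

and therefore

$$W_1(\mu_{V'},\mu_V)\le C\langle D\rangle.\tag{4.6}$$

The optimality of $\mu_{V'}$ for $V'$ now gives

$$\int L_V\,d\mu_{V'}\le\int(V-V')\,d(\mu_{V'}-\mu_V)\le C\|V-V'\|_1\langle D\rangle.$$

Applying (4.3) over a large number of periods, we find

$$\langle D\rangle^2\le\langle D^2\rangle\le\frac C\varepsilon\|V-V'\|_1\langle D\rangle+C\|V-V'\|_1^2.$$

Thus $\langle D\rangle\le C\varepsilon^{-1}\|V-V'\|_1$, and (4.4) follows from (4.5) and (4.6). $\triangle$

## 5 Robust Stability of Mather's Linear Program

We can now prove the main result.

**Theorem 5.1 (characterization of Lipschitzian stability).** *Let $L$ be an autonomous $C^2$ Tonelli Lagrangian on a closed connected manifold $M$, and let $\bar V\in Z=C^2(M)$. The following are equivalent:*

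(a) *$S$ is Lipschitz-like around $(\bar V,\bar\mu)$ for some $\bar\mu\in S(\bar V)$.*

(b) *On a neighborhood of $\bar V$ in $Z$, the map $S$ is single-valued and satisfies $W_1(S(V),S(V'))\le\ell\|V-V'\|_1$ for some $\ell$.*

(c) *$S$ has a modulus $\omega(t)=o(1/|\log t|)$ around $(\bar V,\bar\mu)$ for some $\bar\mu\in S(\bar V)$.*

(d) *Every potential in some neighborhood of $\bar V$ in $Z$ is log-smooth.*

(e) *The Aubry set $\mathcal A(\bar V)$ is a single hyperbolic equilibrium or periodic orbit.*

(f) *$\bar V$ has a closed minimizer that satisfies* (3.2) *with some $\varepsilon>0$.*

**Proof.** Proposition 4.1 gives (e)$\Rightarrow$(b), and (b)$\Rightarrow$(a)$\Rightarrow$(c) are obvious.

Assume (c). Applying (2.1) to $\bar\mu$ shows that $S(V)\cap O\ne\emptyset$ for all $V$ near $\bar V$. Take $\mu$ in this set and $\beta\in C^\infty(M)$. For small $t>0$ there are $\mu_\pm\in S(V\pm t\beta)$ within distance $\omega(t\|\beta\|_2)$ of $\mu$. Since $m(V\pm t\beta)\ge m(V)\pm t\int\beta\,d\mu_\pm$ and $m$ is concave, we get

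$$0\le2m(V)-m(V+t\beta)-m(V-t\beta)\le t\int\beta\,d(\mu_--\mu_+)\le Ct\,\omega(t\|\beta\|_2).$$

This proves (d).

Assume that (d) holds on the open ball of radius $2\rho$ about $\bar V$, where $\rho\le1$. Let $B$ be the concentric open ball of radius $\rho$. By Theorem 3.4, every closed minimizer of every $V\in B$ satisfies (3.2) with the *same* constant $\varepsilon=\rho/(4C_0)$. By Theorem 4.2,

$$\text{every }V\in B\text{ that has a closed minimizer belongs to }\mathcal H.\tag{5.1}$$

Theorem 2.2 provides such a potential $V_0\in B$. Put $V_s:=V_0+s(\bar V-V_0)$, and suppose that $\bar V\notin\mathcal H$. Since $\mathcal H$ is open, there is a least $s^*\in(0,1]$ with $V_{s^*}\notin\mathcal H$. By (5.1), the potential $V_{s^*}$ has no closed minimizer. In particular, $\min_xL_{V_{s^*}}(x,0)>0$.

Theorem 4.3 therefore applies, with fixed $R$ and $\varepsilon$, to all $V_s$ with $s$ in some interval $[s_0,s^*)$. The function $s\mapsto\log T_{V_s}$ has bounded derivative there, so the periods stay in a compact subset of $(0,\infty)$. Along a sequence $s\uparrow s^*$, the closed minimizers converge in $C^1$ to a closed curve of zero $A_{V_{s^*}}$-action. This contradiction proves (e).

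Thus (a)–(e) are equivalent. Together, (d) and (e) give (f) by Theorem 3.4, while (f) implies (e) by Theorem 4.2. $\triangle$

The next example shows that $o$ cannot be replaced by $O$ in (c), nor in (3.1).

**Example 5.2 (sharpness of the logarithmic threshold).** On $M=\mathbb R/\mathbb Z$ take

$$L=\tfrac12v^2-av,\qquad\bar V=1-\cos2\pi x,\qquad a=\int_0^1\sqrt{2\bar V}\,dx.$$

Each $V$ near $\bar V$ has a unique minimum point $x_V$, which is nondegenerate. A periodic Lipschitz function $u$ is $V$-dominated exactly when $(u'+a)^2\le2(V-m(V))$ almost everywhere. Hence $m(V)=\min V-\kappa(V)$, where $\kappa(V)$ is the least $\kappa\ge0$ such that $\int_0^1\sqrt{2(V-\min V+\kappa)}\,dx\ge a$.

If $\kappa(V)=0$, then $S(V)$ is the Dirac mass at $(x_V,0)$. If $\kappa(V)>0$, it is the occupation measure of the rotation $v=\sqrt{2(V-m(V))}$. For $\bar V$, the dominated function is unique up to a constant, and it calibrates the upper separatrix. Thus $\bar V\notin\mathcal H$.

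The rotation has period at least $c|\log\kappa(V)|$. Its distance to $(x_V,0)$ is at most $Cv$, so the integral of this distance over a period is bounded. Its occupation measure is therefore within $C/|\log\kappa(V)|$ of the Dirac mass.

Now let $t:=\|V-V'\|_2$ be small. Then $|x_V-x_{V'}|\le Ct$ and $|\kappa(V)-\kappa(V')|\le2t$. If $\kappa(V)\le\sqrt t$, both solutions are within $C/|\log t|$ of the Dirac mass at $(x_V,0)$. If $\kappa(V)>\sqrt t$, the ratio of the two velocities is $1+O(\sqrt t)$ uniformly in $x$, so the solutions are within $C\sqrt t$ of each other. Hence $S$ has modulus $C/|\log t|$ near $\bar V$, although it is not Lipschitz-like there.

We turn to Lipschitzian bounds. Let $S_M(V)\subset Z^*$ be the set of projections to $M$ of the measures in $S(V)$. For $\bar V\in\mathcal H$ put $y:=y_{\bar V}$. Let $Q(\xi,b)$ be the second variation, at its minimum point $(y,1/T_{\bar V})$, of the functional

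$$F_{\bar V}(z,\alpha):=\int_0^1\big(L(z,\alpha\dot z)+\bar V(z)\big)\,ds,\qquad z\in C^1(\mathbb R/\mathbb Z,M),\quad\alpha>0.$$

Here $\xi$ is a periodic $C^1$ vector field along $y$ and $b\in\mathbb R$. The second assertion below is a one-sided analogue of the radius theorem of [6].

**Theorem 5.3 (exact bound and distance to instability).** *Let $\bar V\in\mathcal H$ and $S(\bar V)=\{\bar\mu\}$.*

(i) *The exact Lipschitzian bound of $S_M\colon Z\rightrightarrows Z^*$ at $\bar V$ is*

$$\operatorname{lip}S_M(\bar V)=\sup\Big\{\Big(\int_0^1dg(y)\xi\,ds\Big)^2\ \Big|\ \|g\|_2\le1,\ Q(\xi,b)\le1\Big\}.$$

(ii) *If $\|\bar V\|_2<R$ and $\min_xL_{\bar V}(x,0)>1/R$, then*

$$\operatorname{lip}S(\bar V,\bar\mu)\le\frac C{\min\{1,\operatorname{dist}(\bar V,Z\setminus\mathcal H)\}},$$

*where $C$ depends only on $L$ and $R$, and in particular not on the period.*

**Proof.** (i) By (4.1), near $\bar V$ we have $S_M(V)=\{m'(V)\}$ with $m'(V)g=\int_0^1g(y_V)\,ds$. Proposition 4.1 shows that this is a $C^1$ map into $Z^*$. Its exact bound is therefore $\|m''(\bar V)\|$. By concavity, this norm equals $\sup_{\|g\|_2\le1}\big(-m''(\bar V)(g,g)\big)$.

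Let $(\xi_g,b_g)$ be the derivative of $(y_V,1/T_V)$ at $\bar V$ in the direction $g$. Differentiating the stationarity condition for $F_V$ gives

$$Q\big((\xi_g,b_g),(\xi,b)\big)=-\int_0^1dg(y)\xi\,ds\quad\text{for all }(\xi,b).$$

Hence $-m''(\bar V)(g,g)=Q(\xi_g,b_g)$. The Cauchy–Schwarz inequality for $Q\ge0$, with its equality case, yields the formula.

(ii) Let $\rho$ be the denominator. Every potential in $\mathcal H$ is log-smooth by Theorem 5.1. Theorem 3.4 thus gives (3.2) with $\varepsilon=\rho/(8C_0)$ for all $V$ near $\bar V$. It remains to apply (4.4) along segments. $\triangle$

For smoother perturbations, the analogue of Theorem 2.2 is a weak form of Mañé's conjecture. We do not prove it, and it enters the last theorem as a hypothesis at the reference potential. The functions of Lemma 3.2 are no longer bounded in the parameter norm, so a different argument is needed.

**Theorem 5.4 (Lipschitzian stability under smooth perturbations).** *Let $L\in C^\infty$, let $5\le k<\infty$, and let $\bar V\in C^k(M)$ be a $C^k$ limit of potentials having closed minimizers. Then the restriction of $S$ to $C^k(M)$ is Lipschitz-like around some $(\bar V,\bar\mu)$, with respect to $\|\cdot\|_k$ and $W_1$, if and only if $\bar V\in\mathcal H$.*

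**Proof.** Sufficiency follows from Theorem 5.1(b). Conversely, the proof of (c)$\Rightarrow$(d) shows that all potentials in an open $C^k$ ball $B$ about $\bar V$ are log-smooth. If $\mu_1,\mu_2\in S(V)$, then the left-hand side of (3.1) is at least $t\int\beta\,d(\mu_2-\mu_1)$. So the two measures have the same projection, and they coincide by Theorem 2.1(ii). Shrinking $B$, we may assume that $S$ is single-valued and Lipschitz on $B$.

We first prove (5.1). Let $V\in B$ have a closed minimizer $\gamma$. Since $\gamma\in C^{k+1}$, there is $\phi\in C^k(M)$ that equals $d_\Gamma^2$ near $\Gamma$ and is positive off $\Gamma$. Fix $\kappa>0$ such that $V_1:=V+\kappa\phi^2\in B$. Then $m(V_1)=m(V)$ and $\mathcal A(V_1)=\widetilde\Gamma$.

The solution $\mu_t$ for $V_1-t\phi$ satisfies $\int d_\Gamma\,d\mu_t\le Ct$. By Proposition 4.1(i), its support shrinks to $\widetilde\Gamma$ as $t\downarrow0$. Hence $\int\phi\,d\mu_t=o(t)$ and $m(V_1-t\phi)\ge m(V)-o(t^2)$. That is,

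$$\int(L_V+\kappa\phi^2)\,d\nu\ge t\int\phi\,d\nu-o(t^2)\quad\text{uniformly in }\nu\in\Theta.\tag{5.2}$$

Suppose that $\gamma$ is not hyperbolic. Replace $P$ by an iterate with return time at least $3$, and use coordinates $z$ on $\Sigma$ centered at the fixed point. Choose $\zeta$ with $c\le|\Lambda^j\zeta|\le C$ for all $j$. Let $\lambda$ be the restriction of the form $p\,dx$ to $\Sigma$, and let $J(z)$ be the $A_V$-action of the orbit segment from $z$ to $Pz$. The first variation formula says that $dJ=P^*\lambda-\lambda$.

Define the $C^4$ function $G(z):=J(z)+\int_{[Pz,\Lambda z]}\lambda$. Since $Pz-\Lambda z=O(|z|^2)$, Stokes' theorem gives

$$dG=\Lambda^*\lambda-\lambda+O(|z|^2).$$

Write $\lambda=df+\frac12d\lambda_0(z,\cdot)+O(|z|^2)$, where $f$ is a quadratic polynomial and $d\lambda_0$ is the value of $d\lambda$ at $0$. The map $\Lambda$ preserves $d\lambda_0$. Therefore $K:=G-f\circ\Lambda+f$ is $O(|z|^3)$, and Taylor's formula yields

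$$K(z)+K(-z)=O(|z|^4).\tag{5.3}$$

Modify the last unit of time of the orbit segment so that it ends at the base point of $\Lambda z$. By (2.4), its action becomes $G(z)+O(|z|^4)$. For small $a>0$ and each choice of sign, concatenate these pieces for $z=\pm a\Lambda^j\zeta$, $0\le j<n$. The terms containing $f$ telescope, so by (5.3) the two curves have total action $O(1)+O(na^4)$. They stay within distance $Ca$ of $\Gamma$. Hence any limit $\nu_a\in\Theta$ of their joint normalized occupation measures, as $n\to\infty$, satisfies

$$\int(L_V+\kappa\phi^2)\,d\nu_a\le Ca^4.$$

During the second unit of time of each piece, the lifted curve is at distance at least $ca$ from $\widetilde\Gamma$. The total excess with respect to any $V$-dominated function is $O(1)+O(na^4)$. Thus (2.3) gives $\int\phi\,d\nu_a\ge ca^2$ for small $a$. This contradicts (5.2) when $t$ is a sufficiently large fixed multiple of $a^2$ and $a\downarrow0$.

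So $\gamma$ is hyperbolic for $V$. It is also hyperbolic for $V_1$, which has the same linearized flow along $\widetilde\Gamma$. By Theorem 5.1(f), the curve $\gamma$ is a closed minimizer of $V_1-t\phi$ for some $t>0$. Near $\Gamma$ we have $V\ge(V_1-t\phi)+\frac t2d_\Gamma^2$. Lemma 3.3 and Theorem 2.1(ii) now give $\mathcal A(V)=\widetilde\Gamma$, which proves (5.1).

Finally, repeat the continuation argument of Theorem 5.1, starting from a potential $V_0\in B$ supplied by the hypothesis. Only the bound on periods needs a new justification. In the setting of (4.5), the curve $\Gamma$ is embedded, $c\le|\dot\gamma|\le C$ and $|\ddot\gamma|\le C$. Hence $D\le C\operatorname{dist}((\sigma,\dot\sigma),\widetilde\Gamma)$ once $V'$ is close enough to $V$, with $C$ independent of the period. It follows that

$$|T/T'-1|\le C\,W_1(\mu_{V'},\mu_V)\le C\|V'-V\|_k.$$

Thus $\log T_{V_s}$ again has bounded derivative, and $\bar V\in\mathcal H$. $\triangle$

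## References

[1] L. Ban, B.S. Mordukhovich and W. Song, *Lipschitzian stability of parametric variational inequalities over generalized polyhedra in Banach spaces*, Nonlinear Anal., 74 (2011), 441–461.

[2] P. Bernard, *On the Conley decomposition of Mather sets*, Rev. Mat. Iberoam., 26 (2010), 115–132.

[3] G. Contreras, *Proof of the $C^2$ Mañé's conjecture on surfaces*, arXiv:2408.01009 (2024).

[4] G. Contreras, A. Figalli and L. Rifford, *Generic hyperbolicity of Aubry sets on surfaces*, Invent. Math., 200 (2015), 201–261.

[5] G. Contreras and R. Iturriaga, *Convex Hamiltonians without conjugate points*, Ergodic Theory Dynam. Systems, 19 (1999), 901–952.

[6] A.L. Dontchev, A.S. Lewis and R.T. Rockafellar, *The radius of metric regularity*, Trans. Amer. Math. Soc., 355 (2003), 493–517.

[7] A.L. Dontchev and R.T. Rockafellar, *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM J. Optim., 6 (1996), 1087–1105.

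[8] L.C. Evans and D. Gomes, *Linear programming interpretations of Mather's variational principle*, ESAIM Control Optim. Calc. Var., 8 (2002), 693–702.

[9] A. Fathi, *Weak KAM Theorem in Lagrangian Dynamics*, lecture notes, 2008.

[10] A. Fathi and A. Siconolfi, *Existence of $C^1$ critical subsolutions of the Hamilton–Jacobi equation*, Invent. Math., 155 (2004), 363–388.

[11] R. Henrion, B.S. Mordukhovich and N.M. Nam, *Second-order analysis of polyhedral systems in finite and infinite dimensions with applications to robust stability of variational inequalities*, SIAM J. Optim., 20 (2010), 2199–2227.

[12] R. Mañé, *A proof of the $C^1$ stability conjecture*, Publ. Math. IHÉS, 66 (1987), 161–210.

[13] R. Mañé, *Generic properties and problems of minimizing measures of Lagrangian systems*, Nonlinearity, 9 (1996), 273–310.

[14] J.N. Mather, *Action minimizing invariant measures for positive definite Lagrangian systems*, Math. Z., 207 (1991), 169–207.

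[15] B.S. Mordukhovich, *Variational Analysis and Generalized Differentiation, I: Basic Theory*, Springer, Berlin, 2006.

[16] A. Sorrentino, J. Zhang and S. Zhu, *Statistical regularity and linear response of Mather measures for Tonelli Lagrangian systems*, arXiv:2603.11576 (2026).

[17] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, 1970.

[18] *$C^2$-generic periodicity and hyperbolicity of Aubry sets*, preprint, arXiv:2612.20702 (2026).
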